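# Penalized completely positive reformulations of mixed-binary QPs: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Cheng, Dickinson, Lisser and Liu penalized either the linear or the binary constraints in Burer's completely positive reformulation of a mixed-binary QP. Under Burer's key assumption, they proved that both schemes converge if the underlying nonempty polyhedron is bounded, or if the quadratic part of the objective is strictly copositive on its recession cone. We give a short proof of all parts of their two convergence theorems and of the accompanying duality theorem. Two applications of a Finsler-type lemma turn any strict lower bound into a strictly copositive matrix. Dual strict feasibility, absence of a duality gap, and convergence of values and minimizers can be read off from this matrix, with no appeal to a strong duality theorem or to the theory of penalty methods. The argument also covers the doubly nonnegative relaxations, where we show that a cone whose closedness those authors left open is closed.

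**Keywords** Copositivity · Completely positive · Quadratic optimization · Penalization method · Finsler's lemma

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

## 1 Introduction

### 1.1 Motivation and outline

Burer (2009) reformulated mixed-binary QPs as linear problems over the completely positive (CP) cone. The linear constraints of his model can be aggregated into one equation, and so can the binary ones (Arima et al. 2014; Bomze et al. 2017). The main theoretical result of Bomze et al. (2018), their Theorem 3 with its companion Theorem 4, describes what happens when one of these equations is replaced by a penalty. Their proof constructs Slater points, one of them from a description of the interior of the CP cone (Dickinson 2010). It then applies conic strong duality to the original and to the penalized problems, and finishes with a general theorem on penalty methods (Bazaraa and Shetty 1979).

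The closest other work is the Lagrangian-conic framework of Arima et al. (2018), summarized in Kim et al. (2019, Lemma 2.1). It gives convergence of the optimal values for a feasible problem with a nonempty bounded level set, when the penalty is nonnegative on the cone. To use it here, one must absorb the unpenalized constraints into the cone, verify the level set condition, and relate the resulting duals to the given ones. Strict feasibility and infeasible instances need further arguments. Kim and Kojima (2021) and Brown et al. (2022) prove strong duality under boundedness assumptions. For bounded polyhedra or convex objectives, Cifuentes et al. (2023) construct nearly optimal dual solutions directly, by means of a stability theorem for perturbed QPs.

Our tool is the conic form of a classical lemma of Finsler (1937) and Debreu (1952). Bomze et al. (2018, Lemma 1) use a version of it to find one Slater point. We subtract an arbitrary strict lower bound from the objective *before* applying the lemma, and then release the binary and the linear constraints in turn. This gives Slater points whose values approach the primal optimum, so strong duality need not be invoked. Convergence of either scheme then follows from a single identity, (8) or (11) below, and infeasible instances need no separate treatment. Working along a chain of constraints, each nonnegative where the preceding ones vanish, is a familiar device in CP reformulations (Peña et al. 2015; Kim et al. 2020). What we contribute is the short route obtained by combining these ideas.

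The rest of this section sets up the problems and constructs the dual points. The two convergence theorems are proved in Sect. 2, and Sect. 3 treats the doubly nonnegative (DNN) relaxations. Section 4 concludes.

### 1.2 Notation and terminology

Let $[m:n]=\{m,\dots,n\}$. The space $\mathcal S^d$ of symmetric $d\times d$ matrices carries the inner product $\langle S,Y\rangle=\operatorname{trace}(SY)$. We write $\mathcal F^*$ for a dual cone and $\mathcal V^\perp$ for an orthogonal complement. The closed convex cones $\mathcal S^d_+$, $\mathcal N^d$ and $\mathcal{CP}^d$ consist, respectively, of the positive-semidefinite (psd) matrices, the entrywise nonnegative matrices, and the finite sums of matrices $ff^\top$ with $f\in\mathbb R^d_+$. The copositive cone is $\mathcal{COP}^d=(\mathcal{CP}^d)^*$.

Let $\mathcal F\subseteq\mathcal S^d_+$ be a closed convex cone. We call $S$ *positive on* $\mathcal F$ if $\langle S,Y\rangle>0$ for all nonzero $Y\in\mathcal F$. Then

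$$S\text{ is positive on }\mathcal F\iff S-\varepsilon I\in\mathcal F^*\text{ for some }\varepsilon>0\iff S\in\operatorname{int}\mathcal F^*.\tag{1}$$

The first equivalence holds because $\{Y\in\mathcal F:\operatorname{trace}Y=1\}$ is compact, and the second because $I\in\operatorname{int}\mathcal S^d_+\subseteq\operatorname{int}\mathcal F^*$. For such an $S$, each sublevel set $\{Y\in\mathcal F:\langle S,Y\rangle\le r\}$ has bounded trace and is therefore compact.

### 1.3 The CP reformulation and its variants

Given $Q\in\mathcal S^n$, $c\in\mathbb R^n$, $B\subseteq[1:n]$, $b\in\mathbb R^m$ and linearly independent $a_1,\dots,a_m\in\mathbb R^n$, consider

$$\min\{x^\top Qx+2c^\top x:\ x\in\mathcal Z,\ x_j\in\{0,1\}\text{ for }j\in B\},\tag{P}$$

where $\mathcal Z=\{x\in\mathbb R^n_+:a_i^\top x=b_i\text{ for }i\in[1:m]\}$. Throughout, we assume that $\mathcal Z$ contains a point $\bar x$ and that Burer's key assumption holds:

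$$x_j\le1\quad\text{for all }x\in\mathcal Z,\ j\in B.\tag{2}$$

Problem (P) itself may be infeasible.

Let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^{n+1}$, and write

$$Y=\begin{pmatrix}Y_{00}&x^\top\\x&X\end{pmatrix},\qquad M=\begin{pmatrix}0&c^\top\\c&Q\end{pmatrix},\qquad h_i=\begin{pmatrix}-b_i\\a_i\end{pmatrix},$$

$$H=\sum_{i=1}^m h_ih_i^\top,\qquad G=\sum_{j\in B}\big((e_0-e_j)e_j^\top+e_j(e_0-e_j)^\top\big),\qquad E=e_0e_0^\top .$$

Thus $\langle G,Y\rangle=2\sum_{j\in B}(x_j-X_{jj})$ and $\langle E,Y\rangle=Y_{00}$. Bomze et al. (2017) express the constraints through the following subspaces of $\mathcal S^{n+1}$:

$$\begin{aligned}
\mathcal L_1=\mathcal L_2&=\{Y:Yh_i=0\text{ for all }i\},\\
\mathcal L_3&=\{Y:a_i^\top x=b_iY_{00},\ a_i^\top Xa_i=b_i^2Y_{00}\text{ for all }i\},\\
\mathcal L_4&=\{Y:\langle H,Y\rangle=0\},\\
\mathcal B_1&=\{Y:X_{jj}=x_j\text{ for }j\in B\},\qquad \mathcal B_2=\{Y:\langle G,Y\rangle=0\}.
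\end{aligned}$$

They reserve the name $\mathcal L_1$ for the parametrization $R\,\mathcal S^{n+1-m}R^\top$ of the first space, where the columns of $R$ form a basis of $\{h_1,\dots,h_m\}^\perp$. Substitution shows that $\mathcal L_1\subseteq\mathcal L_3\subseteq\mathcal L_4$ and $\mathcal B_1\subseteq\mathcal B_2$.

Until Sect. 3, let $\mathcal K=\mathcal{CP}^{n+1}$. Each primal-dual pair below is determined by a matrix $T$ and a subspace $\mathcal V$:

$$\inf\{\langle T,Y\rangle:Y\in\mathcal K\cap\mathcal V,\ Y_{00}=1\},\qquad \sup\{y:T-yE\in\mathcal K^*+\mathcal V^\perp\}.\tag{3}$$

We put $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The supremum is at most the infimum, since $\langle T-yE,Y\rangle\ge0$ for feasible $Y$ and $y$ (weak duality).

A feasible $Y$ is *strictly feasible* if $Y\in\operatorname{int}\mathcal K$, and $y$ is *strictly feasible* if $T-yE\in\operatorname{int}\mathcal K^*+\mathcal V^\perp$. The dual is *strongly infeasible* if there are $W\in\mathcal K$ and $\delta>0$ with $\langle T-yE-U,W\rangle\le-\delta$ for all $y\in\mathbb R$ and $U\in\mathcal V^\perp$. Equivalently, there is an *improving ray*: a matrix $W\in\mathcal K\cap\mathcal V$ with $W_{00}=0$ and $\langle T,W\rangle<0$. In that case a feasible primal has value $-\infty$, as we may add positive multiples of $W$ to a feasible point.

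Burer's reformulation is

$$\nu=\inf\{\langle M,Y\rangle:Y\in\mathcal K\cap\mathcal B_1\cap\mathcal L_3,\ Y_{00}=1\}.\tag{CPP}$$

We study it along the chain of closed convex cones

$$\mathcal F_1=\mathcal K\cap H^\perp,\qquad\mathcal F_2=\mathcal F_1\cap G^\perp,\qquad\mathcal F_3=\mathcal F_2\cap E^\perp .$$

Let $C\subseteq[1:n]\setminus B$ index the variables that are unbounded on $\mathcal Z$. Parts 1 and 2 of the next lemma are known (Bomze et al. 2017; see also Burer 2010 for the argument with columns).

**Lemma 1** *For all $k\in[1:2]$ and $l\in[1:4]$:*

1. *$H\in\mathcal K^*$ and $\mathcal F_1=\mathcal K\cap\mathcal L_l$.*
2. *$G\in\mathcal F_1^*$ and $\mathcal F_2=\mathcal F_1\cap\mathcal B_k$.*
3. *$E\in\mathcal F_2^*$, and $\mathcal F_3$ consists of the matrices in $\mathcal F_1$ that vanish outside $C\times C$.*

*Proof* Suppose that $(t,z)\in\mathbb R^{n+1}_+$ is orthogonal to all $h_i$. Then $(\bar x+sz)/(1+st)\in\mathcal Z$ for every $s\ge0$. Letting $s\to\infty$, we obtain from (2) and the definition of $C$ that

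$$z_j\le t\ \text{ for }j\in B,\qquad\text{and}\qquad t=0\ \Rightarrow\ z_j=0\ \text{ for }j\notin C.\tag{4}$$

1. For psd $Y$, the sum $\langle H,Y\rangle=\sum_ih_i^\top Yh_i$ is nonnegative, and it vanishes only if $Yh_i=0$ for all $i$. Now use $\mathcal L_1\subseteq\mathcal L_l\subseteq\mathcal L_4$.
2. By part 1, (4) applies to each column of $Y\in\mathcal F_1$. Column $j\in B$ gives $X_{jj}\le x_j$. So $\langle G,Y\rangle\ge0$, with equality exactly when $Y\in\mathcal B_1$.
3. Clearly $E\in\mathcal F_2^*$. A matrix $Y\in\mathcal F_3$ is psd with $Y_{00}=0$, so its row $0$ vanishes. By (4), so does every row outside $C$, and $Y$ is symmetric. The converse holds because $G$ and $E$ vanish on $C\times C$. □

Thus the feasible set of (CPP) is $\{Y\in\mathcal F_2:Y_{00}=1\}$, and any pair $\mathcal B_k,\mathcal L_l$ may be used to describe it.

### 1.4 Duality

These descriptions lead to the duals

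$$\nu^*_{kl}=\sup\{y:M-yE\in\mathcal K^*+\mathcal B_k^\perp+\mathcal L_l^\perp\}.\tag{D$_{kl}$}$$

A tilde denotes restriction of a vector to $C$, or of a matrix to $C\times C$. Put

$$\mathcal R=\{z\in\mathbb R_+^{|C|}:\tilde a_i^\top z=0\text{ for all }i\},\qquad \mathcal{COP}_{\mathcal R}=\{T\in\mathcal S^{|C|}:z^\top Tz\ge0\text{ for all }z\in\mathcal R\}.$$

The latter is a closed convex cone containing $\mathcal S_+^{|C|}$. The theorems distinguish two cases:

- **(A+)** $\mathcal Z$ is bounded, or $\widetilde Q\in\operatorname{int}\mathcal{COP}_{\mathcal R}$.
- **(A−)** $\mathcal Z$ is unbounded and $\widetilde Q\notin\mathcal{COP}_{\mathcal R}$.

**Lemma 2** *Condition (A+) holds if and only if $M$ is positive on $\mathcal F_3$. Condition (A−) holds if and only if $\langle M,W\rangle<0$ for some $W\in\mathcal F_3$.*

*Proof* If $\mathcal Z$ is bounded, then $C=\emptyset$ and $\mathcal F_3=\{0\}$, and both claims are clear. Otherwise, Lemma 1 identifies $\mathcal F_3$ with the cone $\widetilde{\mathcal F}_3$ of its $C\times C$ blocks, and $\langle M,W\rangle=\langle\widetilde Q,\widetilde W\rangle$ on $\mathcal F_3$. A sum of matrices $ff^\top$ with $f\ge0$ lies in $\mathcal F_3$ exactly when each $f$ vanishes outside $C$ and is orthogonal to all $h_i$. So $\widetilde{\mathcal F}_3$ is generated by the matrices $zz^\top$ with $z\in\mathcal R$, and its dual is $\mathcal{COP}_{\mathcal R}$. This gives the second claim, and (1) gives the first. □

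Next comes the Finsler–Debreu lemma, with its standard proof.

**Lemma 3** *Let $\mathcal F\subseteq\mathcal S^d_+$ be a closed convex cone and $P\in\mathcal F^*$. If $T$ is positive on $\mathcal F\cap P^\perp$, then $T+\lambda P$ is positive on $\mathcal F$ for some $\lambda\ge0$.*

*Proof* The compact sets $\{Y\in\mathcal F:\operatorname{trace}Y=1,\ \langle T+\lambda P,Y\rangle\le0\}$ shrink as $\lambda\ge0$ grows. A common point would satisfy $\langle P,Y\rangle=0$ and $\langle T,Y\rangle\le0$, which is excluded. Hence one of the sets is empty. □

The following result contains Theorem 1 of Bomze et al. (2018).

**Theorem 1** *Let $k\in[1:2]$ and $l\in[1:4]$.*

1. *Under (A+), we have $\nu>-\infty$, and for every real $y<\nu$ there are $\Lambda,\mu\ge0$ such that*
$$S=M-yE+\mu G+\Lambda H\quad\text{is positive on }\mathcal K.\tag{5}$$
*In particular, every $y<\nu$ is strictly feasible for $(\mathrm D_{kl})$, and $\nu_{kl}^*=\nu$.*
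2. *Under (A−), problem $(\mathrm D_{kl})$ is strongly infeasible, and (CPP) is infeasible or has value $-\infty$.*
3. *In the remaining case, where $\mathcal Z$ is unbounded and $\widetilde Q\in\operatorname{bd}\mathcal{COP}_{\mathcal R}$, problem $(\mathrm D_{kl})$ is neither strictly feasible nor strongly infeasible.*

*Proof* Under (A+), $M$ is positive on $\mathcal F_3$. By Lemma 3, some $M+\rho E$ is positive on $\mathcal F_2$, so $\nu\ge-\rho$.

Let $y<\nu$. Every element of $\mathcal F_2$ either lies in $\mathcal F_3$ or is a positive multiple of a feasible point of (CPP). Hence $M-yE$ is positive on $\mathcal F_2$. By Lemma 3, some $M-yE+\mu G$ is positive on $\mathcal F_1$. By Lemma 3 again, some $M-yE+\mu G+\Lambda H$ is positive on $\mathcal K$. This is (5). Since $G\in\mathcal B_k^\perp$ and $H\in\mathcal L_l^\perp$, the rest of part 1 follows from (1) and weak duality.

The improving rays are the matrices $W\in\mathcal F_3$ with $\langle M,W\rangle<0$, so strong infeasibility is equivalent to (A−). Moreover, $E$ and $\mathcal B_k^\perp+\mathcal L_l^\perp$ are orthogonal to $\mathcal F_3$. Strict feasibility of $(\mathrm D_{kl})$ therefore makes $M$ positive on $\mathcal F_3$, which is (A+). Parts 2 and 3 follow. □

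## 2 Penalizing constraints

Theorems 2 and 3 below are Theorems 3 and 4 of Bomze et al. (2018). In part 4 of the latter we read $\widetilde Q$ for $Q$, as the order of the matrices requires. The parameter $\lambda$ is nonnegative, and limits may be infinite.

### 2.1 Penalizing linear constraints

The first scheme and its dual are

$$L(\lambda)=\inf\{\langle M+\lambda H,Y\rangle:Y\in\mathcal K\cap\mathcal B_2,\ Y_{00}=1\},\tag{6}$$

$$L^*(\lambda)=\sup\{y:M+\lambda H-yE\in\mathcal K^*+\mathcal B_2^\perp\}.\tag{7}$$

**Theorem 2** *The pair (6), (7) has the following properties.*

1. *$L$ is nondecreasing and $L(\lambda)\le\nu$ for all $\lambda$.*
2. *Problem (6) is strictly feasible, and $L(\lambda)=L^*(\lambda)$ for all $\lambda$.*
3. *$\lim_{\lambda\to\infty}L^*(\lambda)=\nu^*_{24}$.*
4. *Under (A+), $\lim_{\lambda\to\infty}L(\lambda)=\nu$, and there is a $\Lambda\ge0$ such that:*

   (a) *Problem (7) is strictly feasible for $\lambda\ge\Lambda$.*

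   (b) *Both (6) and (7) attain their values for $\lambda\ge\Lambda$.*

   (c) *If (CPP) is feasible, one compact set contains all minimizers $Y_\lambda$ of (6) for all $\lambda\ge\Lambda$, and every limit point of $Y_\lambda$ as $\lambda\to\infty$ solves (CPP).*
5. *Under (A−), problem (7) is strongly infeasible and $L(\lambda)=L^*(\lambda)=-\infty$ for all $\lambda$. In this case $L(\lambda)=\nu$ exactly when (CPP) is feasible.*

*Proof*

**1.** The penalty $\langle H,Y\rangle$ is nonnegative on $\mathcal K$, and every feasible point of (CPP) is feasible for (6) with zero penalty.

**2.** The cone $\mathcal K$ contains the matrices $(e_i+e_j)(e_i+e_j)^\top$ for $i,j\in[0:n]$, which span $\mathcal S^{n+1}$. So its interior is nonempty, convex and dense in $\mathcal K$. If $B=\emptyset$, then $G=0$. Otherwise $\langle G,\cdot\rangle$ takes both signs on $\mathcal K$, and hence on $\operatorname{int}\mathcal K$, because $f^\top Gf=2|B|t(1-t)$ for $f=(1,t,\dots,t)^\top$. In either case $\operatorname{int}\mathcal K$ meets $\mathcal B_2$. A point of this intersection is positive definite, so it can be scaled to a strictly feasible point $Y^\circ$.

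If $L(\lambda)=-\infty$, weak duality gives $L^*(\lambda)=L(\lambda)$. Otherwise put $T=M+\lambda H-L(\lambda)E$. For $Y\in\mathcal K\cap\mathcal B_2$ and $\delta>0$, the matrix $Y+\delta Y^\circ$ is a positive multiple of a feasible point. Letting $\delta\to0$ gives $\langle T,Y\rangle\ge0$. If $B=\emptyset$, this says that $T\in\mathcal K^*$.

If $B\neq\emptyset$, we use the one-step extension from the proof of the Hahn–Banach theorem. For $U,V\in\mathcal K$ with $\langle G,U\rangle=1$ and $\langle G,V\rangle=-1$, we have $U+V\in\mathcal K\cap\mathcal B_2$, so
$$-\langle T,U\rangle\le\langle T,V\rangle.$$
Matrices of both kinds exist, so some real $\gamma$ lies between all left-hand sides and all right-hand sides. Then $T+\gamma G\in\mathcal K^*$.

In both cases $y=L(\lambda)$ is feasible for (7). Thus $L^*(\lambda)=L(\lambda)$, and (7) attains this value whenever it is finite.

**3.** Since $H\in\mathcal K^*$, the feasible set of (7) grows with $\lambda$, even when $\lambda$ ranges over $\mathbb R$. Since $\mathcal L_4^\perp=\mathbb RH$, the union of these sets is the feasible set of $(\mathrm D_{24})$.

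**4.** Take $y<\nu$, and $S,\Lambda,\mu$ as in (5). Every feasible point $Y$ of (6) satisfies

$$\langle M+\lambda H,Y\rangle=y+\langle S,Y\rangle+(\lambda-\Lambda)\langle H,Y\rangle.\tag{8}$$

For $\lambda\ge\Lambda$ the last two terms are nonnegative, so $y\le L(\lambda)\le\nu$. As $y<\nu$ was arbitrary, $L(\lambda)\to\nu$. Now fix one $y$ and let $\lambda\ge\Lambda$.

(a) The matrix $S+(\lambda-\Lambda)H$ is positive on $\mathcal K$ and $G\in\mathcal B_2^\perp$, so $y$ is strictly feasible.

(b) By (8), the sublevel sets of (6) are closed subsets of sublevel sets of $S$, hence compact. So the feasible problem (6) has a minimizer. Attainment in (7) was shown in part 2.

(c) Here $\nu$ is finite, and (8) gives
$$\langle S,Y_\lambda\rangle+(\lambda-\Lambda)\langle H,Y_\lambda\rangle\le\nu-y.$$
Thus all $Y_\lambda$ lie in one sublevel set of $S$, and $\langle H,Y_\lambda\rangle\to0$. Every limit point is therefore feasible for (CPP). It is optimal because $\langle M,Y_\lambda\rangle\le L(\lambda)\le\nu$.

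**5.** Lemma 2 provides $W\in\mathcal F_3$ with $\langle M,W\rangle<0$. Since $\langle H,W\rangle=0$, it is an improving ray for the feasible problem (6). The last claim follows from Theorem 1(2). □

### 2.2 Penalizing binary constraints

The second scheme and its dual are

$$K(\lambda)=\inf\{\langle M+\lambda G,Y\rangle:Y\in\mathcal K\cap\mathcal L_1,\ Y_{00}=1\},\tag{9}$$

$$K^*(\lambda)=\sup\{y:M+\lambda G-yE\in\mathcal K^*+\mathcal L_1^\perp\}.\tag{10}$$

**Theorem 3** *The pair (9), (10) has the following properties.*

1. *$K$ is nondecreasing and $K(\lambda)\le\nu$ for all $\lambda$.*
2. *Problem (9) is feasible. It is not strictly feasible if $m\ge1$.*
3. *$\lim_{\lambda\to\infty}K^*(\lambda)=\nu^*_{21}$.*
4. *Under (A+):*

   (a) *$\lim_{\lambda\to\infty}K(\lambda)=\nu$.*

   (b) *Problem (10) is strictly feasible for all $\lambda\ge0$.*

   (c) *For all $\lambda\ge0$, $K(\lambda)=K^*(\lambda)$ and (9) attains its value.*

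   (d) *If (CPP) is feasible, one compact set contains all minimizers $Y_\lambda$ of (9) for all $\lambda\ge0$, and every limit point of $Y_\lambda$ as $\lambda\to\infty$ solves (CPP).*
5. *Under (A−), problem (10) is strongly infeasible and $K(\lambda)=-\infty$ for all $\lambda$. In this case $K(\lambda)=\nu$ exactly when (CPP) is feasible. For $\mathcal K=\mathcal{CP}^{n+1}$, this is equivalent to feasibility of (P).*

*Proof*

**1.** By Lemma 1, the penalty $\langle G,Y\rangle$ is nonnegative on $\mathcal K\cap\mathcal L_1$, and every feasible point of (CPP) is feasible for (9) with zero penalty.

**2.** The matrix $ff^\top$ with $f=(1,\bar x^\top)^\top$ is feasible. If $m\ge1$, every feasible $Y$ satisfies $Yh_1=0$. It is singular and so lies outside $\operatorname{int}\mathcal K$.

**3.** We decompose $G$ as in Bomze et al. (2017, 2018). By Farkas' lemma, the dual of the cone $\{v\in\mathbb R^{n+1}_+:h_i^\top v=0\text{ for all }i\}$ is $\mathbb R^{n+1}_++\operatorname{span}\{h_1,\dots,h_m\}$. For $j\in B$, (4) therefore gives $e_0-e_j=u_j+g_j$ with $u_j\ge0$ and $g_j\in\operatorname{span}\{h_1,\dots,h_m\}$. Hence
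$$G=\sum_{j\in B}(u_je_j^\top+e_ju_j^\top)+\sum_{j\in B}(g_je_j^\top+e_jg_j^\top)\in\mathcal N^{n+1}+\mathcal L_1^\perp\subseteq\mathcal K^*+\mathcal L_1^\perp .$$
So the feasible set of (10) grows with $\lambda\in\mathbb R$. Since $\mathcal B_2^\perp=\mathbb RG$, the union of these sets is the feasible set of $(\mathrm D_{21})$.

**4.** (a) Take $y<\nu$, and $S,\Lambda,\mu$ as in (5). Every feasible point $Y$ of (9) satisfies

$$\langle M+\lambda G,Y\rangle=y+\langle S,Y\rangle+(\lambda-\mu)\langle G,Y\rangle.\tag{11}$$

Thus $y\le K(\lambda)\le\nu$ for $\lambda\ge\mu$, and $K(\lambda)\to\nu$.

(b), (c) Problem (9) is itself an instance of (CPP), with no binary variables and with objective matrix $M+\lambda G$. Neither $\mathcal Z$ nor $\widetilde Q$ has changed, so (A+) holds for this instance. Theorem 1(1) shows that (10) is strictly feasible and that $K^*(\lambda)=K(\lambda)$. By (5) for this instance, the objective agrees on the feasible set with a constant plus $\langle S',Y\rangle$, where $S'$ is positive on $\mathcal K$. So the sublevel sets of (9) are compact, and a minimizer exists.

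(d) Since $\langle M,Y_\lambda\rangle\le K(\lambda)\le\nu<\infty$, all $Y_\lambda$ lie in one compact sublevel set of problem (9) with parameter $0$. By (11), $(\lambda-\mu)\langle G,Y_\lambda\rangle\le\nu-y$, so $\langle G,Y_\lambda\rangle\to0$. Every limit point is thus feasible for (CPP), with objective value at most $\nu$.

**5.** The matrix $W\in\mathcal F_3$ from Lemma 2 satisfies $\langle G,W\rangle=0$, so it is an improving ray for the feasible problem (9). The comparison with $\nu$ follows from Theorem 1(2).

The final claim is Burer's. A feasible point $x$ of (P) yields the feasible point $ff^\top$ of (CPP), where $f=(1,x^\top)^\top$. Conversely, write a feasible point of (CPP) as a sum of matrices $ff^\top$ with $f\ge0$. Each summand lies in $\mathcal F_1$ because $H\in\mathcal K^*$, and then in $\mathcal F_2$ because $G\in\mathcal F_1^*$. Some summand has $f_0>0$. Writing $f/f_0=(1,x^\top)^\top$, we get $x\in\mathcal Z$ and $x_j^2=x_j$ for $j\in B$ from Lemma 1. □

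## 3 Doubly nonnegative relaxations

Now let $\mathcal K=\mathcal S^{n+1}_+\cap\mathcal N^{n+1}$, whose dual is $\mathcal S^{n+1}_++\mathcal N^{n+1}$. Then (CPP) stands for the DNN relaxation, and $\nu$ for its value. For $C\ne\emptyset$, the role of $\mathcal{COP}_{\mathcal R}$ passes to

$$\mathcal Q=\mathcal N^{|C|}+\mathcal S_+^{|C|}+\mathcal W,\qquad\mathcal W=\operatorname{span}\{\tilde a_iw^\top+w\tilde a_i^\top:i\in[1:m],\ w\in\mathbb R^{|C|}\}.$$

Bomze et al. (2018, Theorem 2) leave open whether $\mathcal Q$ is closed. The point is that $\mathcal R$ contains a strictly positive vector, which permits a standard closedness argument (compare Kim and Kojima 2021, Lemma 3.5).

**Lemma 4** *The cone $\mathcal Q$ is closed.*

*Proof* Let $\Pi$ be the orthogonal projector onto $\{\tilde a_1,\dots,\tilde a_m\}^\perp$. Then $\Pi W\Pi=0$ for $W\in\mathcal W$. Also, for every symmetric $T$,
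$$T-\Pi T\Pi=U+U^\top,\qquad U=\tfrac12(I-\Pi)T(I+\Pi).$$
This matrix lies in $\mathcal W$, because the columns of $U$ lie in the span of the $\tilde a_i$. Hence $\mathcal S_+^{|C|}+\mathcal W=\{T:\Pi T\Pi\succeq0\}$, which is closed.

For each $j\in C$, the variable $x_j$ is unbounded above on the polyhedron $\mathcal Z$, so some recession direction of $\mathcal Z$ has a positive $j$-th entry. These directions vanish outside $C$ by (4). Their sum restricts to a vector $z\in\mathcal R$ with all entries positive.

Suppose that $N_r+T_r$ converges, where $N_r\in\mathcal N^{|C|}$ and $\Pi T_r\Pi\succeq0$. Since $\Pi z=z$, we have $z^\top N_rz\le z^\top(N_r+T_r)z$, so the sequence $N_r$ is bounded. Along a subsequence both $N_r$ and $T_r$ converge, each within its closed cone. The limit of $N_r+T_r$ therefore lies in $\mathcal Q$. □

**Theorem 4** *Theorems 1–3 hold for $\mathcal K=\mathcal S^{n+1}_+\cap\mathcal N^{n+1}$ with $\mathcal Q$ in place of $\mathcal{COP}_{\mathcal R}$, omitting the last sentence of Theorem 3(5).*

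*Proof* Apart from Lemma 2 and the omitted sentence, the proofs use only that $\mathcal K$ is a closed convex cone between $\mathcal{CP}^{n+1}$ and $\mathcal S^{n+1}_+\cap\mathcal N^{n+1}$. In Lemma 2, complete positivity served only to compute the dual of $\widetilde{\mathcal F}_3$ when $C\neq\emptyset$. Lemma 1 now gives
$$\widetilde{\mathcal F}_3=\{V\in\mathcal N^{|C|}\cap\mathcal S_+^{|C|}:V\tilde a_i=0\text{ for all }i\}=\mathcal Q^*.$$
Its dual is $\mathcal Q^{**}=\operatorname{cl}\mathcal Q$, which equals $\mathcal Q$ by Lemma 4. □

**Remark 1** As Bomze et al. (2018) observe, the DNN version of (9) becomes strictly feasible in the reduced variable $Y'$, where $Y=RY'R^\top$, if $\bar x$ is strictly positive. Choose $R$ with first column $(1,\bar x^\top)^\top$ and first row $(1,0,\dots,0)$. For small $\varepsilon>0$, the positive definite matrix $Y'=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ then gives an entrywise positive $Y$ with $Y_{00}=1$.

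## 4 Conclusion and outlook

Under (A+), strong duality and the convergence of both penalty schemes follow from the matrix (5), for the CP and the DNN cone alike. That matrix is found by compactness, so the proof gives no bound on the penalty parameter needed for a prescribed accuracy. Like the original theorems, ours make no claim of convergence to $\nu$ in the boundary case of Theorem 1(3), where a duality gap can occur (Cifuentes et al. 2023, Sect. 2.2.3).
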